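# The Price of Risk Aversion in Scenario Clustering: Nearly Tight Bounds for One-Batch Inexact Oracles

Claude

*Autonomous unpublished manuscript*

Inexact bundle methods for risk-averse two-stage stochastic linear programs save work by clustering the scenarios and solving one second-stage problem per cluster. This paper determines, up to logarithmic factors, how many solves are needed in the worst case to guarantee accuracy $\epsilon$. The bounds cover all deterministic oracles that choose their second-stage problems in one batch and see the recourse matrix only through the solutions. Each scenario is described by a bounded additive constant and a fixed number $d$ of parameters, $s$ of which enter the costs. The optimal value is assumed Lipschitz on a box around the scenarios.

For coherent risk measures with densities at most $1/\alpha$, the number of solves is $\min\{\alpha^{-1/2}\epsilon^{-d/2},\epsilon^{-d}\}$, up to a factor of order $\log(1/\epsilon)$. Hence, for fixed costs and unrestricted coherent risk measures, no such oracle improves on the exponent $d$ of collinearity clustering. For law-invariant measures and fixed costs, the exact order drops to $\epsilon^{-d/2}\min\{\log(2/\alpha),1/\epsilon\}^{1/2}$. Random costs remove this gain when $\alpha\ge\epsilon^s$: conditional value-at-risk alone then needs order $\alpha^{-1/2}\epsilon^{-d/2}$ solves.

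*Key words*: Risk-averse optimization, stochastic programming, inexact oracle, scenario clustering, lower bounds

## 1. Introduction

This paper asks how many second-stage problems must be solved to evaluate a risk-averse recourse function with guaranteed accuracy. Downside risk measures call for large scenario sets, and an exact decomposition method solves one linear program per scenario at every iteration. It is therefore useful to know how much of this work clustering can avoid, and how the answer depends on the risk measure.

On a finite probability space $\Omega$ with probabilities $p_\omega>0$, consider

$$\min_{x\in\mathcal X}\ \varphi(x):=c^\top x+\rho(\mathcal Q(x,\omega)), \tag{1}$$

where $\rho$ is a coherent risk measure and

$$\mathcal Q(x,\omega):=b_\omega+\min\{q_\omega^\top y \mid Ry+\eta(x,\omega)\le0,\ y\ge0\}. \tag{2}$$

The components of $\eta(\cdot,\omega)$ are convex and differentiable. The inexact proximal bundle method of Kiwiel (2006) can be run with any oracle that returns estimates satisfying

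$$\widetilde\varphi_x\in[\varphi(x)-\epsilon_1,\ \varphi(x)+\epsilon_2],\qquad \widetilde g_x\in\partial_{\epsilon_1+\epsilon_2}\varphi(x). \tag{3}$$

Oliveira et al. (2011) build such an oracle for the expectation by grouping scenarios whose vectors $\eta(x,\omega)$ are nearly collinear. Moazeni and Collado (2021) extend it to all coherent risk measures and apply it to contingency planning, where the constant $b_\omega$ is the cost of serving no demand. They leave the effect of other clustering mechanisms for future work. With fixed costs and $d$ random parameters, their rule reaches accuracy $\epsilon$ with $O(\epsilon^{-d})$ solves; see Section 5.

The exponent $d$ also governs scenario reduction in the Wasserstein distance (Pflug 2001, Dupačová et al. 2003), whose limits are studied in Rujeerapaiboon et al. (2022). Convexity is known to help in the risk-neutral case. Katscher et al. (1996) obtain the exponent $d/2$ for integrating convex functions over a cube. Lemaire et al. (2020) obtain it for one-dimensional quantization under regularity conditions. Fairbrother et al. (2022) aggregate scenarios that cannot affect a tail risk measure, and Song and Luedtke (2015) refine a partition after seeing dual solutions. We know of no earlier result that determines how the number of solves depends on the risk measure.

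Let $\mathcal C_\alpha$ be the coherent risk measures whose densities are at most $1/\alpha$, and let $\mathcal L_\alpha$ be the law-invariant ones of Definition 2.1. Suppose that $s$ of the $d$ parameters enter the costs. We fix $d$ and work with deterministic one-batch oracles, under the boundedness and Lipschitz assumptions of Section 2. Table 1 gives the factor by which risk aversion multiplies $\epsilon^{-d/2}$ in the worst case.

| Risk measures | Costs | Lower bound on the factor | Upper bound is larger by at most order |
|---|---|---|---|
| $\mathcal C_\alpha$ | any $s$ | $\min\{1/\alpha,\ \epsilon^{-d}\}^{1/2}$ | $\log(1/\epsilon)$, and $1$ if $\alpha\le\epsilon^d$ |
| $\mathcal L_\alpha$, or $\mathrm{CVaR}_\alpha$ alone | any $s$ | $\min\{1/\alpha,\ \epsilon^{-s}\}^{1/2}$ | $\log(1/\epsilon)$ if $\alpha\ge\epsilon^s$, else $\sqrt{\log(2/\alpha)}$ |
| $\mathcal L_\alpha$ | $s=0$ | $\min\{\log(2/\alpha),\ 1/\epsilon\}^{1/2}$ | $1$ |

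**Table 1 Worst-case number of second-stage solves, divided by $\epsilon^{-d/2}$**

Within this model, the paper makes three contributions.

- We prove a square-root law for coherent risk measures. For fixed costs, it shows that the exponent of collinearity clustering is optimal over all coherent risk measures, even against oracles tailored to the scenario set and the risk measure.
- For fixed costs, we show that law invariance reduces the price from $\sqrt{1/\alpha}$ to $\sqrt{\log(2/\alpha)}$. This order is exact until the number of solves saturates at $\epsilon^{-(d+1)/2}$.
- We show that random costs behave differently from random right-hand sides. For $\alpha\ge\epsilon^s$, conditional value-at-risk is as hard as the whole class $\mathcal C_\alpha$, up to a logarithm.

Section 2 sets up the model. Section 3 proves the lower bounds, and Section 4 constructs the oracles. Section 5 returns to collinearity clustering, and Section 6 concludes.

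## 2. Coherent Risk Measures and One-Batch Oracles

A coherent risk measure has the form $\rho(Z)=\max_{w\in\mathfrak A_\rho}\mathbb E[wZ]$, where the risk envelope $\mathfrak A_\rho$ is a compact convex set of probability densities (Shapiro et al. 2014, Theorem 6.4). Write $F_Z^{-1}$ for the quantile function of $Z$.

**Definition 2.1** *For $\alpha\in(0,1]$, the class $\mathcal C_\alpha$ consists of the coherent risk measures with $w\le1/\alpha$ for all $w\in\mathfrak A_\rho$. Its subclass $\mathcal L_\alpha$ consists of the measures*

$$\rho(Z)=\sup_{\sigma\in\Sigma}\int_0^1\sigma(\tau)F_Z^{-1}(\tau)\,d\tau, \tag{4}$$

*where each $\sigma\in\Sigma$ is a nondecreasing function from $[0,1]$ to $[0,1/\alpha]$ with integral one.*

Formula (4) is the representation of law-invariant measures due to Kusuoka (2001). The largest member of both classes is $\mathrm{CVaR}_\alpha(Z)=\min_\tau\{\tau+\alpha^{-1}\mathbb E[Z-\tau]_+\}$. Mean-upper semideviation with a coefficient in $[0,1]$ belongs to $\mathcal L_{1/2}$. Every coherent measure on $\Omega$ belongs to $\mathcal C_\alpha$ for $\alpha=\min_\omega p_\omega$.

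Given $\sigma$ and $Z$, let $w_\omega$ be the average of $\sigma$ over the interval on which $F_Z^{-1}=Z_\omega$. Then $w$ is a nondecreasing function of $Z$, with $0\le w\le1/\alpha$ and $\mathbb Ew=1$. By the Hardy–Littlewood rearrangement inequality,

$$\int_0^1\sigma F_{Z'}^{-1}\ \ge\ \mathbb E[wZ']\quad\text{for every }Z',\text{ with equality for }Z'=Z. \tag{5}$$

Fix the first-stage point $x$ and integers $r,s\ge0$ with $d=r+s\ge1$. Put $\Xi_a=[-a,a]^d$. We assume the following.

[A] We have $\eta(x,\omega)=\eta_0+A_\eta u_\omega$ and $q_\omega=q_0+A_qv_\omega$, where $u_\omega\in\mathbb R^r$, $v_\omega\in\mathbb R^s$ and $z_\omega:=(u_\omega,v_\omega)\in\Xi_1$. Moreover, $|b_\omega|\le1$.

[B] The optimal value $f(u,v)$ of the linear program in (2), with data $\eta_0+A_\eta u$ and $q_0+A_qv$, is finite and 1-Lipschitz on $\Xi_2$.

By duality,

$$f(u,v)=\max\{\pi^\top(\eta_0+A_\eta u)\mid R^\top\pi+q_0+A_qv\ge0,\ \pi\ge0\}. \tag{6}$$

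The function $f$ is a *saddle function*: it is convex in $u$ and concave in $v$. We identify a function on $\mathbb R^d$ with the random variable of its values at the points $z_\omega$, so that $\mathcal Q(x,\cdot)=b+f$.

**Definition 2.2** *A* one-batch oracle *is a deterministic procedure that knows all data except $R$. It chooses $K$ points of $\Xi_2$, receives an optimal primal–dual pair at each of them, and returns an estimate of $\rho(b+f)$. It is* $\epsilon$-accurate *if its error is at most $\epsilon$ for every $R$ satisfying* [B] *and every choice of optimal pairs.*

*For a class $\mathcal R$, let $K^*(\mathcal R,\epsilon)$ be the least $K$ such that an $\epsilon$-accurate oracle with at most $K$ points exists for all data satisfying* [A] *and all $\rho\in\mathcal R$.*

The oracle of Moazeni and Collado (2021) is of this type. For each cluster, it uses the right-hand side of the center and the mean cost of the cluster.

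Throughout, $C$ and the constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$. We take $0<\epsilon\le\epsilon_0$, where $\epsilon_0$ is small and also depends only on $d$.

We use two elementary facts about saddle functions. First, one that is bounded by $C$ on a cube is $O(1)$-Lipschitz on a fixed smaller concentric cube, because its slopes along coordinate lines are monotone. Second, a saddle function that is $L$-Lipschitz on a cube extends to $\mathbb R^d$ by

$$(u,v)\mapsto\min_{u'}\max_{v'}\ \{f(u',v')+L\|u-u'\|-L\|v-v'\|\}, \tag{7}$$

where $(u',v')$ ranges over the cube. By the minimax theorem the extension is a saddle function. It is $L$-Lipschitz in each of $u$ and $v$.

For a convex function $\phi$, define

$$D_\phi(u,h):=\phi(u+h)+\phi(u-h)-2\phi(u).$$

This is nonnegative, convex and even in $h$, and additive in $\phi$. At $u+h$, the function $\phi$ exceeds any of its tangents at $u$ by at most $D_\phi(u,h)$. Also,

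$$\|u\|_\infty\le1\ \text{ and }\ D_{\|\cdot\|_\infty}(u,h)\le1\quad\Longrightarrow\quad\|h\|_\infty\le3/2. \tag{8}$$

## 3. Lower Bounds on the Number of Solves

The lower bounds use only the requirement on $\widetilde\varphi_x$ in (3).

**Theorem 3.1** *Under* [A] *and* [B]*, the following hold for every $\alpha\in(0,1]$.*

(a) $K^*(\{\mathrm{CVaR}_\alpha\},\epsilon)\gtrsim\epsilon^{-d/2}\min\{1/\alpha,\epsilon^{-s}\}^{1/2}$.

(b) $K^*(\mathcal C_\alpha,\epsilon)\gtrsim\epsilon^{-d/2}\min\{1/\alpha,\epsilon^{-d}\}^{1/2}$.

(c) *If $s=0$, then* $K^*(\mathcal L_\alpha,\epsilon)\gtrsim\epsilon^{-d/2}\min\{\log(2/\alpha),1/\epsilon\}^{1/2}$.

Subsection 3.3 contains the proof. Hiding bumps between the chosen points is the standard method of information-based complexity (Nemirovski and Yudin 1983). The main task here is to make a single risk measure put its weight wherever the unknown function has its curvature.

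### 3.1. Hiding a Perturbation

Fix $t\in(0,1/2]$ and positive integers $k_1,\dots,k_d\le1/(2t)$. Set $a_i=1/(2k_i)$, and consider the $m=\prod_ik_i$ disjoint *boxes*

$$B=\prod_{i=1}^d\,[2j_ia_i,\ (2j_i+1)a_i],\qquad j_i\in\{0,\dots,k_i-1\}.$$

Let $o_B\in[0,1)^d$ be the lowest corner of $B$. Cut the $i$th side of each box into $n_i=\lfloor\sqrt{a_i/t}\rfloor\ge1$ equal parts. This gives $n=\prod_in_i$ *cells* per box, and

$$mn\gtrsim\sqrt m\ t^{-d/2}. \tag{9}$$

Place a *main scenario* at the center of every cell. Let $\mu_B$ be the uniform probability vector on the main scenarios in $B$. For a vector $\nu$ on $\Omega$, write $\nu[Z]=\sum_\omega\nu_\omega Z_\omega$.

Let $H_{B,i}$ be the continuously differentiable convex function on $\mathbb R$ whose second derivative is $1/a_i$ on the $i$th side of $B$ and zero elsewhere, and whose minimum value $0$ is attained at the midpoint of that side. It is $\frac12$-Lipschitz, and it is at most $a_i/8$ on that side. Writing $z(i)$ for the $i$th coordinate of $z$, set

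$$f_B(z)=\sum_{i\le r}H_{B,i}(z(i))-\sum_{i>r}H_{B,i}(z(i)).$$

We say that $\rho$ *exposes* $B$ if there are a saddle function $\psi_B$ on $\mathbb R^d$ and a probability vector $\bar\nu_B$ with the following properties:

- $|\psi_B|\le C$ on $\Xi_3$, and $\bar\nu_B\ge\mu_B/4$;
- $\rho(Z)\ge\bar\nu_B[Z]$ for all $Z$, with equality at $Z_B:=b+f_B+\psi_B$.

**Lemma 3.2** *Suppose that a scenario set in $\Xi_1$ includes the main scenarios, that $|b_\omega|\le C$, and that $\rho$ exposes every box. After $b$ is divided by a constant, there are data satisfying* [A] *for which every one-batch oracle with $K\le mn/2$ has worst-case error $\gtrsim t$.*

**Proof** We first realize saddle functions by linear programs. Let $F$ be a saddle function on $\mathbb R^d$. Take lists $(\hat u_i)$ in $[-3,3]^r$ and $(\hat v_j)$ in $[-3,3]^s$ that include the vertices of these cubes. Each list has length $|\Omega|+mn+2^d$, with repetitions allowed. Put $F_{ij}=F(\hat u_i,\hat v_j)$, and consider the dual pair

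$$\begin{aligned}
\widehat F(u,v)&=\min_{\lambda\ge0,\,y,\,y_0}\Big\{v^\top y+y_0\ \Big|\ \sum_i\lambda_i(\hat u_i,1)=(u,1),\ \ \sum_i\lambda_iF_{ij}\le\hat v_j^\top y+y_0\ \ \forall j\Big\}\\
&=\max_{\mu\ge0,\,g,\,g_0}\Big\{u^\top g+g_0\ \Big|\ \sum_j\mu_j(\hat v_j,1)=(v,1),\ \ \hat u_i^\top g+g_0\le\sum_j\mu_jF_{ij}\ \ \forall i\Big\}.
\end{aligned} \tag{10}$$

Splitting equalities and free variables puts (10) in the form (2). Only the matrix $R$ depends on $F$ and the lists. All data known to the oracle can thus be fixed in advance.

Taking $y=0$ and $g=0$ shows that $|\widehat F|\le\max_{\Xi_3}|F|$ on $\Xi_3$. Hence [B] holds when this maximum is below a small constant.

At $(\hat u_i,\hat v_j)$, let $\lambda$ and $\mu$ be the $i$th and $j$th unit vectors. Let $g$ and $y$ be a partial subgradient and a partial supergradient of $F$ there. Set $g_0=F_{ij}-\hat u_i^\top g$ and $y_0=F_{ij}-\hat v_j^\top y$. Both solutions are feasible with value $F_{ij}$, so both are optimal. This pair depends only on the values of $F$ near $(\hat u_i,\hat v_j)$.

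Now let the oracle choose its points. Some box $B$ contains at most $n/2$ of them, so at least half of its cells have no chosen point in their interior. Fix a smooth function $\beta_0$ with values in $[0,1]$, compactly supported in the open unit cube, positive at its center, and with Hessian norm at most one. Let $\beta$ be the sum of copies of $t\beta_0$, one rescaled to each of these cells.

In the rescaled coordinates of a cell, the Hessian of $f_B$ is diagonal with entries $\pm a_i/n_i^2$, and $a_i/n_i^2\ge t$. Therefore $f_B+\beta$ is still a saddle function. Since $\rho$ exposes $B$,

$$\rho(Z_B+\beta)-\rho(Z_B)\ \ge\ \bar\nu_B[\beta]\ \ge\ \mu_B[\beta]/4\ \gtrsim\ t.$$

Divide $b$, $f_B+\psi_B$ and $f_B+\psi_B+\beta$ by a large constant depending only on $d$. Realize the last two functions by (10), with common lists that include the components of all scenarios and chosen points. The two programs give the oracle identical answers, while their risks differ by $\gtrsim t$. □

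We apply the lemma with $t$ a sufficiently large constant multiple of $\epsilon$. By (9), a risk measure that exposes all $m$ boxes then forces

$$K\gtrsim\sqrt m\ \epsilon^{-d/2}. \tag{11}$$

### 3.2. Making One Risk Measure Find the Box

In the convex variables, $f_B$ is smallest near $B$, so a risk measure tends to put its weight elsewhere. We counter this by encoding the location of $B$ in the values at a few more scenarios. Assume $r\ge1$, put $n_0=4d+3$, and add *auxiliary scenarios* at $\zeta_l=(-l/n_0,0,\dots,0)$ for $l=1,\dots,n_0$.

**Lemma 3.3** *For every box $B$, let $\nu_B$ be a probability vector on the main scenarios, and let $Y_B$ be a random variable with $|Y_B|\le C_1$, where $C_1\lesssim1$. Suppose that*

$$\nu_{B'}[Y_B]-\nu_B[Y_B]\le C_1\|o_B-o_{B'}\|_\infty\quad\text{for all }B,B'. \tag{12}$$

*Then there are probability vectors $\lambda_B$ on the auxiliary scenarios, and convex functions $\chi_B$ of $z(1)$ bounded by $C$ on $\Xi_3$, such that $Z_B=Y_B+\chi_B$ satisfies the following.*

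(i) *The entries $\lambda_{B,l}$ increase with $l$ and are at least a constant $\theta\gtrsim1$.*

(ii) *The values $Z_B(\zeta_l)$ increase with $l$ and exceed all values at main scenarios. At main scenarios, $Z_B=Y_B$.*

(iii) *The quantity $(\nu_{B'}+\lambda_{B'})[Z_B]$ is largest for $B'=B$.*

**Proof** We use a digit construction in the spirit of the snowflake embeddings of Assouad (1983). For $a\in[0,1)$ with binary digits $a^{(1)},a^{(2)},\dots$, set

$$\gamma_e(a)=\sum_{j\ge0}a^{(4j+e)}4^{-j},\qquad e=1,2,3,4.$$

If $a$ and $a'$ first differ in digit $4j+e$, then $|a-a'|\le16^{-j}$ and $|\gamma_e(a)-\gamma_e(a')|\ge\frac23\,4^{-j}$.

Apply these four maps to every coordinate of $o_B$, divide by $3\sqrt d$, and append one coordinate to obtain a unit vector. Embed $\mathbb R^{4d+1}$ isometrically in $\mathbb R^{n_0}$ as the orthogonal complement of $(1,\dots,1)$ and $(1^2,\dots,n_0^2)$. This gives unit vectors $\gamma_B$ in that complement with

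$$\|\gamma_B-\gamma_{B'}\|^2\gtrsim\|o_B-o_{B'}\|_\infty.$$

Let $S=\sum_{l=1}^{n_0}3l$ and $\lambda_{B,l}=(3l+\gamma_{B,l})/S$. These are probability vectors satisfying (i).

For a constant $\Gamma>0$, put $\Lambda=2(\Gamma+C_1)$. Let $\chi_B$ vanish for $z(1)\ge0$ and take the values

$$\chi_B(\zeta_l)=\Lambda l^2+\Gamma\gamma_{B,l}-Y_B(\zeta_l),$$

with linear interpolation and extrapolation. The last two terms have total modulus at most $\Lambda/2$. All second differences are therefore nonnegative, and $\chi_B$ is convex. Since $Z_B(\zeta_l)=\Lambda l^2+\Gamma\gamma_{B,l}$, property (ii) holds. Orthogonality gives

$$(\lambda_B-\lambda_{B'})[Z_B]=\frac{\Gamma}{S}\,(\gamma_B-\gamma_{B'})^\top\gamma_B=\frac{\Gamma}{2S}\,\|\gamma_B-\gamma_{B'}\|^2.$$

For a large enough $\Gamma\lesssim1$, this is at least the right-hand side of (12), which proves (iii). □

### 3.3. Proof of Theorem 3.1

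In each part we expose all boxes and apply (11). The probability of a box is always shared equally among its scenarios.

**Part 1:** *Conditional value-at-risk.* Take $k_i=1$ for $i\le r$. For $i>r$, take $k_i=k:=\lfloor\min\{\alpha^{-1/s},1/(2t)\}\rfloor$. Then $m\le1/\alpha$ and $m\asymp\min\{1/\alpha,\epsilon^{-s}\}$. If $s=0$, set $k=m=1$.

Give every box probability $\alpha$. Put any remaining probability on one scenario at the origin, with $b_\omega=-2d$. For $i\le r$, the function $H_{B,i}$ does not depend on $B$, so we may set $b_\omega=-\sum_{i\le r}H_{B,i}(z_\omega(i))$ at the main scenarios.

Let $\psi_B(u,v)$ be $-s$ times the distance from $v$ to the projection of $B$ on the $v$-coordinates. With $a=1/(2k)$, we have

- $Z_B\ge-sa/8$ on $B$;
- $Z_B\le-sa$ on the other boxes;
- $Z_B\le-d$ at the extra scenario.

The box $B$ is thus the upper $\alpha$-tail of $Z_B$. Hence $\mathrm{CVaR}_\alpha$ exposes $B$ with $\bar\nu_B=\mu_B$, and (a) follows.

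Statement (a) implies (b) when $r=0$. It also implies (b) and (c) when $\alpha$ exceeds any fixed positive constant. We may now assume that $r\ge1$ and that $\alpha$ is small.

**Part 2:** *Coherent risk measures.* Take all $k_i$ equal to $\lfloor\min\{\alpha^{-1/d},1/(2t)\}\rfloor$, and set $b=0$. Spread probability $1/2$ evenly over the main scenarios and probability $1/2$ evenly over the auxiliary ones.

The boxes are translates of each other and $f_B$ is $C$-Lipschitz. Therefore (12) holds with $\nu_B=\mu_B$ and $Y_B=f_B$. Using Lemma 3.3, define

$$\rho(Z)=\max_B\ \tfrac12(\mu_B+\lambda_B)[Z].$$

This measure is coherent, and its densities are at most $\max\{m,n_0\}\le1/\alpha$. By (iii), it exposes every box, with $\psi_B=\chi_B$. Since $m\asymp\min\{1/\alpha,\epsilon^{-d}\}$, statement (b) follows.

**Part 3:** *Law-invariant risk measures.* Let $s=0$. Take $k_1=J$ and $k_i=1$ for $i\ge2$. Number the boxes $B_0,\dots,B_{J-1}$ from left to right. Set $b_\omega=-\sum_{i\ge2}H_{B,i}(z_\omega(i))$ for every scenario, and let

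$$Y_j:=b+f_{B_j}+z(1)=H_{B_j,1}(z(1))+z(1).$$

This is a function of $z(1)$ with slopes in $[1/2,3/2]$.

Give $B_j$ mass $2^{-j}$, give each auxiliary scenario mass $\theta2^{-J}$, and normalize. The total mass $T$ before normalization is at most $3$. Let $\nu_j$ be the conditional distribution on $B_j\cup\dots\cup B_{J-1}$, so that $\nu_j\ge\mu_{B_j}/2$.

Under $\nu_i$, the variable $z(1)-i/J$ is nonnegative and has mean at most $3/(2J)$. For $i\ne j$, it follows that

$$\nu_i[Y_j]-\nu_j[Y_j]\le\frac{3|i-j|}{2J}+\frac9{4J}\le\frac{4|i-j|}{J}.$$

Thus Lemma 3.3 applies. It yields vectors $\lambda_j$ and variables $Z_j=Y_j+\chi_j$.

Let $w_j$ be the density of $\frac12(\nu_j+\lambda_j)$. It vanishes on the boxes before $B_j$. On the remaining boxes it is a constant, at most $T2^J/4$. On the auxiliary scenarios it increases with $l$ and lies between $T2^J/2$ and $C2^J$.

Order the main scenarios by $z(1)$, and place $\zeta_1,\dots,\zeta_{n_0}$ after them. Every $w_i$ and every $Z_j$ is nondecreasing in this order. Define $\rho$ by (4), with $\Sigma$ consisting of the quantile functions $\sigma_i$ of the densities $w_i$. The rearrangement inequality gives

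$$\int_0^1\sigma_iF_Z^{-1}\ge\mathbb E[w_iZ],$$

with equality whenever $Z$ is one of the $Z_j$. By (iii), $\rho$ exposes every $B_j$, with $\psi_{B_j}=z(1)+\chi_j$.

Finally, $\rho\in\mathcal L_\alpha$ if $C2^J\le1/\alpha$. We may therefore take $m=J\asymp\min\{\log(2/\alpha),1/\epsilon\}$, which proves (c). □

## 4. Nearly Optimal Risk-Averse Oracles

All our oracles process their solves in the same way and differ only in the points they choose. Reusing a pool of dual solutions goes back to stochastic decomposition (Higle and Sen 1991). Mixing dual solutions across costs is familiar from barycentric approximation (Frauendorfer 1992).

---

**Algorithm 1** One-Batch Risk-Averse Oracle

*Inputs:* $x$, and points $\hat z_i=(\hat u_i,\hat v_i)\in\Xi_2$ such that every $v_\omega$ is in the convex hull of the $\hat v_i$.

Step 1: *(Solves)* Compute an optimal solution $\pi_i$ of (6) at each $\hat z_i$. Set $\ell_i(u)=\pi_i^\top(\eta_0+A_\eta u)$.

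Step 2: *(Lower model)* Define

$$\underline f(u,v)=\max\Big\{\sum_i\lambda_i\ell_i(u)\ \Big|\ \lambda\ge0,\ \sum_i\lambda_i(\hat v_i,1)=(v,1)\Big\}. \tag{13}$$

For each $\omega$, set $\pi_\omega=\sum_i\lambda_i\pi_i$, where $\lambda$ is a maximizer at $z_\omega$.

Step 3: *(Estimates)* Choose $w\in\mathfrak A_\rho$ attaining $\rho(b+\underline f)$. Return

$$\widetilde\varphi_x=c^\top x+\rho(b+\underline f),\qquad\widetilde g_x=c+\sum_\omega p_\omega w_\omega\nabla_x\eta(x,\omega)^\top\pi_\omega.$$

---

Each mixture $\sum_i\lambda_i\pi_i$ in (13) is feasible for (6) at $v$. Hence $\underline f$ is a saddle function with $\underline f\le f$, and equality holds at every $\hat z_i$. Weak duality and the convexity of $\eta(\cdot,\omega)$ give

$$\varphi(x')\ge\widetilde\varphi_x+\widetilde g_x^\top(x'-x)\quad\text{for all }x'.$$

An $\epsilon$-accurate run of Algorithm 1 therefore satisfies both conditions in (3), with $\epsilon_1=\epsilon$ and $\epsilon_2=0$.

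**Theorem 4.1** *Assume* [A] *and* [B]*, and let $\alpha\in(0,1]$. In each case below, there is a set of $K$ points that makes Algorithm 1 $\epsilon$-accurate for all the stated risk measures at once. The set depends only on $\alpha$, $\epsilon$ and $(p_\omega,b_\omega,z_\omega)_{\omega\in\Omega}$.*

(a) *For all coherent risk measures, $K\lesssim\epsilon^{-d}$.*

(b) *For $\mathcal C_\alpha$, $K\lesssim\alpha^{-1/2}\epsilon^{-d/2}\log(1/\epsilon)$.*

(c) *For $\mathcal L_\alpha$, $K\lesssim\epsilon^{-(d+s)/2}\min\{\log(2/\alpha),1/\epsilon\}^{1/2}$.*

Theorems 3.1 and 4.1 together give Table 1. We prove Theorem 4.1 in subsection 4.3, after three geometric lemmas.

### 4.1. Regions on Which a Saddle Function Is Simple

The sets $M$ below are analogues of Macbeath regions. Arya et al. (2022) bound the number of small Macbeath regions of a convex body by packing regions of reciprocal volume in the polar body. We adapt their idea to saddle functions and to chains of convex functions.

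We use John's theorem in the following form: a symmetric convex body $M\subset\mathbb R^n$ contains a centered ellipsoid $E$ with $M\subseteq\sqrt n\,E$. We also use the inclusion $-P\subseteq nP$, valid for a convex body $P$ with centroid $0$. Both can be found in Schneider (2014). Write $\|\cdot\|_M$ for the norm with unit ball $M$, and $M^\circ$ for the polar of $M$.

**Lemma 4.2** *Let $\phi$ be convex and $L$-Lipschitz on $\mathbb R^n$, where $1\le n\le d$ and $\phi(0)=0$. Let $t>0$, and suppose that $M=\{h\mid D_\phi(0,h)\le t\}$ is bounded. Put $\kappa=1/(4n+4)$. There is a convex set $G$ in the ball of radius $L$, with $\operatorname{vol}G\gtrsim t^n/\operatorname{vol}M$, such that every $g\in G$ satisfies*

$$\phi(h)-g^\top h\ge\kappa t\|h\|_M-t\quad\text{for all }h, \tag{14}$$

$$\phi(h)-g^\top h\le2t\quad\text{for }h\in M. \tag{15}$$

**Proof** The bound $\|g\|\le L$ will follow from (14). For the other claims, we may divide $\phi$ by $t$ and subtract a tangent at $0$. Thus assume $t=1$ and $\phi\ge0$.

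The set $S=\{\phi\le1\}$ satisfies $M\subseteq S\cap(-S)\subseteq2M$. Its polar $P$ contains $0$, and taking polars gives

$$P\subseteq M^\circ,\qquad\tfrac12M^\circ\subseteq\operatorname{conv}(P\cup-P)\subseteq P-P.$$

Let $g_0$ be the centroid of $P$. Since $P-P\subseteq(n+1)(P-g_0)$, we obtain $g_0+2\kappa M^\circ\subseteq P$. Set $G=g_0+\kappa M^\circ$. John's theorem gives $\operatorname{vol}M\cdot\operatorname{vol}M^\circ\gtrsim1$, which is the volume bound.

By convexity, $\phi+1$ is at least the gauge of $S$, which is the support function of $P$. For $g\in G$ we have $g+\kappa M^\circ\subseteq P$, and (14) follows. On $M$ we have $\phi\le1$ and $|g^\top h|\le1$, which gives (15). □

**Lemma 4.3** *Let $f_1,f_2$ be $C$-Lipschitz saddle functions on $\mathbb R^d$, and let $0<t\le1$. The points $z_\omega$ can be covered by ellipsoids $E_i\subseteq\Xi_{3/2}$ such that*

$$\sum_i\frac1{\operatorname{vol}E_i}\lesssim t^{-d}. \tag{16}$$

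*On each $E_i$, both $f_1$ and $f_2$ are within $O(t)$ of polynomials of degree at most two.*

**Proof** Let $F=f_1+f_2+\|u\|_\infty-\|v\|_\infty$. For a scenario point $z=(u,v)$, define the convex function

$$\phi_z(h,k)=F(u+h,v)-F(u,v+k).$$

This is the function of Nikaidô and Isoda (1955). It has the antisymmetry

$$\phi_z(z'-z)=-\phi_{z'}(z-z'). \tag{17}$$

Let $M_z$ and $G_z$ be the sets of Lemma 4.2 for $\phi_z$. We have

$$D_{\phi_z}(0,(h,k))=D_{F(\cdot,v)}(u,h)+D_{-F(u,\cdot)}(v,k),$$

and every summand of $F$ contributes nonnegatively. Thus (8) gives $M_z\subseteq\Xi_{3/2}$. Choose an ellipsoid $E_z$ with

$$z+\tfrac1{3\sqrt d}M_z\subseteq E_z\subseteq z+\tfrac13M_z.$$

Scan the scenario points, and keep a point if it lies in no ellipsoid of a point kept earlier. The kept ellipsoids cover all scenario points.

*The volume bound.* Fix $g$, and let $X$ be the set of kept points $z$ with $g\in G_z$. For $z,z'\in X$, add the two instances of (14) and use (17). This gives $\|z'-z\|_{M_z}\le2/\kappa$. Consequently $S:=\operatorname{conv}(X-X)$ lies in $(4/\kappa)M_z$ for every $z\in X$.

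If $z$ was kept before $z'$, then $z'\notin E_z$, so $z'-z\notin\frac{\kappa}{12\sqrt d}S$. In the norm with unit ball $S$, on the span of $S$, the set $X$ therefore has diameter at most one and separation $\gtrsim1$. A volume comparison gives $|X|\lesssim1$. Integrating over $g$ yields $\sum_{z\text{ kept}}\operatorname{vol}G_z\lesssim1$, which implies (16).

*The polynomials.* Let $f_0$ be $f_1$ or $f_2$, and translate $z$ to the origin. Put $M'=\{h\mid(h,0)\in M_z\}$ and $M''=\{k\mid(0,k)\in M_z\}$, so that $M_z\subseteq M'\times M''$. For $(h,k)\in M'\times M''$, concavity in the second variable gives

$$D_{f_0(\cdot,k)}(0,h)+D_{f_0(\cdot,-k)}(0,h)\le2\big[f_0(h,0)+f_0(-h,0)-f_0(0,k)-f_0(0,-k)\big]\le4t.$$

Hence, for each $k\in M''$, the function $f_0(\cdot,k)$ is within $4t$ of an affine function on $M'$. The same holds with the two variables exchanged.

Choose a basis in $M'$ of maximal absolute determinant. Every point of $M'$ has coordinates in $[-1,1]$ in this basis. Let $I'$ denote affine interpolation in $h$ at $0$ and the basis vectors. This operator fixes affine functions and has norm at most $1+2r$ in the supremum norm. Define $I''$ in the same way for $k$.

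On $M'\times M''$, both $|f_0-I'f_0|$ and $|f_0-I''f_0|$ are $\lesssim t$. So is the modulus of

$$f_0-I'I''f_0=(f_0-I'f_0)+I'(f_0-I''f_0).$$

The function $I'I''f_0$ is affine in each of $h$ and $k$, so its degree is at most two. □

### 4.2. Common Centers for a Chain of Convex Functions

**Lemma 4.4** *Let $r\ge1$ and $0<t\le1$. Let $F_0\ge\dots\ge F_{J-1}$ be convex $C$-Lipschitz functions on $\mathbb R^r$ with $|F_j(0)|\le C$. For finitely many points $u_\omega\in[-1,1]^r$ and indices $j(\omega)$, suppose that*

$$M_\omega:=\{h\mid D_{F_{j(\omega)}}(u_\omega,h)\le t\}\subseteq[-2,2]^r.$$

*Then some set of $\lesssim t^{-r/2}\min\{J,1/t\}^{1/2}$ points meets every $u_\omega+\frac14M_\omega$.*

**Proof** Put $J'=\min\{J,1/t\}$. Let $G_\omega$ be the set of Lemma 4.2 for $h\mapsto F_{j(\omega)}(u_\omega+h)-F_{j(\omega)}(u_\omega)$. For $g\in G_\omega$, set

$$y_\omega(g)=F_{j(\omega)}(u_\omega)-g^\top u_\omega.$$

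Give the pair $(\omega,g)$ the *label* $j(\omega)$ if $J\le1/t$, and the label $\lfloor y_\omega(g)/t\rfloor$ otherwise. There are $\lesssim J'$ labels.

Suppose that $(\omega,g)$ and $(\omega',g)$ have the same label, with $j(\omega)\ge j(\omega')$. Then $y_{\omega'}(g)\le y_\omega(g)+t$. For the first kind of label this follows from (14), and for the second it holds by definition. For $u\in u_{\omega'}+M_{\omega'}$, inequality (15) gives

$$F_{j(\omega)}(u)-g^\top u\le F_{j(\omega')}(u)-g^\top u\le y_\omega(g)+3t.$$

Applying (14) at $\omega$, we obtain

$$u_{\omega'}+M_{\omega'}\subseteq u_\omega+(4/\kappa)M_\omega. \tag{18}$$

Symmetric convex bodies $P\subseteq P'$ in $\mathbb R^r$ satisfy $P'\subseteq r\,(\operatorname{vol}P'/\operatorname{vol}P)\,P$. Indeed, in any direction, the central chord length times the volume of the orthogonal projection lies between the volume and $r$ times the volume. If, in addition, $M_\omega$ and $M_{\omega'}$ have volumes within a factor two, (18) therefore implies

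$$M_\omega\subseteq\Lambda M_{\omega'}\quad\text{and}\quad M_{\omega'}\subseteq\Lambda M_\omega \tag{19}$$

for a constant $\Lambda\lesssim1$.

Let $\gamma=1/(4+8\Lambda)$, and call $u_\omega+\gamma M_\omega$ the *core* of $\omega$. For each power of two $V$, scan the indices $\omega$ with $V<\operatorname{vol}M_\omega\le2V$. Keep $\omega$ unless $u_\omega+\frac14M_\omega$ contains the core of an index kept earlier. It suffices to meet all kept cores.

Consider the kept indices of one volume class that share a vector $g$ and a label. Their cores are disjoint. Otherwise (19) would place the earlier core inside $u_\omega+\gamma(1+2\Lambda)M_\omega=u_\omega+\frac14M_\omega$ for the later index $\omega$. By (18), applied to a member with the largest $j(\omega)$, all these cores lie in a set of volume $\lesssim V$. There are thus $\lesssim1$ such indices. Integrating over $g$ and summing over labels shows that the class has $\lesssim J'Vt^{-r}$ kept indices.

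Draw $K$ independent uniform points in $[-2,2]^r$. The expected number of kept cores that they miss is

$$\lesssim\sum_VJ'Vt^{-r}e^{-KV/C}\lesssim\frac{J't^{-r}}K.$$

Fix an outcome that misses at most the expected number, and add the center of each missed core. The choice $K=\lceil\sqrt{J't^{-r}}\,\rceil$ proves the lemma. □

### 4.3. Proof of Theorem 4.1

If $\hat u_i$ is interior to $[-2,2]^r$, the slope of $\ell_i$ is a subgradient of $f(\cdot,\hat v_i)$ at $\hat u_i$. By [B], it has norm at most one.

**Part 1:** *All coherent risk measures.* Use a grid in $\Xi_1$ with spacing at most $t$. For a scenario $\omega$, mix the vertices of a grid cell containing $z_\omega$, with barycenter $z_\omega$. Each such vertex satisfies $\ell_i(u_\omega)\ge f(z_\omega)-Ct$. Thus $0\le f-\underline f\le Ct$ at all scenarios, and a suitable $t\asymp\epsilon$ proves (a).

**Part 2:** *The class $\mathcal C_\alpha$.* By (a), we may assume $\alpha\ge\epsilon^d$. Call a set $\{z\in E\mid|P(z)|>\tau\}$ a *range* if $E$ is an ellipsoid and $P$ is a polynomial of degree at most two. Ranges have VC dimension $\lesssim1$.

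We use the net theorem of Haussler and Welzl (1987); see Blumer et al. (1989) for general measures. For any probability measure and any $\delta\in(0,1/2]$, it provides $\lesssim\delta^{-1}\log(1/\delta)$ points of the support that meet every range of measure at least $\delta$.

Choose one such net for the distribution of $z_\omega$ and one for the uniform distribution on $\Xi_{3/2}$. Add the points $(0,v)$ with $v\in\{-2,2\}^s$. These last points ensure that $|\underline f-f(0)|\lesssim1$ on $\Xi_2$. Hence $\underline f$ is $C$-Lipschitz on $\Xi_{3/2}$.

Extend $f$ and $\underline f$ from $\Xi_{3/2}$ by (7), and apply Lemma 4.3 for an arbitrary $t\in(0,1]$. Write $e=f-\underline f$. There is a constant $C_1\lesssim1$ such that $0\le e\le C_1$ on $\Xi_{3/2}$, and such that $|e-P_i|\le C_1t$ on each $E_i$ for some polynomial $P_i$ of degree at most two.

Since $e$ vanishes on both nets, the range

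$$B_i=\{z\in E_i\mid|P_i(z)|>C_1t\}$$

meets neither. It therefore has probability less than $\delta$ and volume $\lesssim\delta$.

Suppose that $E_i$ contains a scenario with $e>3C_1t$. This scenario lies in $B_i$, and $\max_{E_i}|P_i|>2C_1t$. A nonzero polynomial of degree at most two exceeds half of its maximum modulus on a fixed fraction of any ellipsoid. To see this, map the ellipsoid to the unit ball, where the gradient is bounded by a constant times the maximum modulus. Hence

$$\operatorname{vol}E_i\lesssim\operatorname{vol}B_i\lesssim\delta.$$

By (16), there are $\lesssim\delta t^{-d}$ such ellipsoids. Each contributes probability less than $\delta$, so

$$\mathbb P(e>3C_1t)\lesssim\delta^2t^{-d}\qquad(0<t\le1).$$

For $\rho\in\mathcal C_\alpha$, subadditivity now gives

$$0\le\rho(b+f)-\rho(b+\underline f)\le\mathrm{CVaR}_\alpha(e)\le\frac\epsilon2+\frac{C\delta^2}\alpha\int_{\epsilon/2}^{C_1}\tau^{-d}\,d\tau.$$

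For $d\ge2$, a suitable $\delta\asymp\sqrt{\alpha\epsilon^d}$ makes the right-hand side at most $\epsilon$. Since $\log(1/\delta)\lesssim\log(1/\epsilon)$, this proves (b).

For $d=1$, take $\delta\asymp\sqrt{\alpha\epsilon/\log(1/\epsilon)}$. Ranges are then unions of at most three intervals, so equally spaced quantiles give nets of size $\lesssim1/\delta$. Statement (b) follows again.

**Part 3:** *The class $\mathcal L_\alpha$.* For $r=0$, statement (c) follows from (a). Let $r\ge1$ and $0<t\le1$. Extend $f$ from $\Xi_2$ by (7). Subtracting a constant from $f$ and all $\ell_i$, assume $f(0)=0$.

Partition $[-1,1]^s$ into $\lesssim t^{-s}$ *cost cubes* of side at most $t$. Let $\bar v_\omega$ be the center of the cube containing $v_\omega$, and write $f_\omega=f(\cdot,\bar v_\omega)$. Call $(f,w)$ a *test* if

- $f$ is a saddle function on $\mathbb R^d$, 1-Lipschitz in each of $u$ and $v$, with $f(0)=0$;
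- $w$ is a density, at most $1/\alpha$, that is a nondecreasing function of $b_\omega+f_\omega(u_\omega)$.

We claim that there are centers $c_\omega\in[-3/2,3/2]^r$ with two properties. First, within each cost cube they take at most

$$K_0=Ct^{-r/2}\min\{\log(2/\alpha),1/t\}^{1/2}$$

distinct values. Second, every test satisfies

$$\sum_\omega p_\omega w_\omega D_{f_\omega}\big(u_\omega,\,2(c_\omega-u_\omega)\big)\le2^{r+1}t. \tag{20}$$

The assignments with the first property form a compact set, and each test imposes a closed condition. It is therefore enough to treat finitely many tests $(f^\vartheta,w^\vartheta)$.

*Step 1: Neighborhoods that suit all tests.* We use an equalization argument of the kind found in optimal design (Kiefer and Wolfowitz 1960). Abbreviate $D^\vartheta_\omega(h)=D_{f^\vartheta_\omega}(u_\omega,h)$. For a probability vector $\nu$ on the tests, put $W_\omega=\sum_\vartheta\nu_\vartheta w^\vartheta_\omega$, and define

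$$N_\omega(\nu)=\Big\{h\in[-2,2]^r\ \Big|\ \sum_\vartheta\nu_\vartheta w^\vartheta_\omega D^\vartheta_\omega(h)\le t(1+W_\omega)\Big\},$$

$$\Phi_\vartheta(\nu)=\sum_\omega\frac{p_\omega w^\vartheta_\omega}{\operatorname{vol}N_\omega(\nu)}\int_{N_\omega(\nu)}D^\vartheta_\omega(h)\,dh.$$

The set $N_\omega(\nu)$ is symmetric and convex, and it contains the ball of radius $t/2$. Its defining convex inequality is strict at $0$, so equality holds only on a null set. By dominated convergence, each $\Phi_\vartheta$ is continuous. Moreover,

$$\sum_\vartheta\nu_\vartheta\Phi_\vartheta(\nu)\le t\,\mathbb E[1+W]=2t.$$

Thus every $\nu$ lies in one of the closed sets $\{\Phi_\vartheta\le2t\}$ with $\nu_\vartheta>0$. The lemma of Knaster et al. (1929) states that closed subsets of a simplex with this property have a common point. Fix such a $\nu$, and write $N_\omega=N_\omega(\nu)$.

For $k\in\frac12N_\omega$, Jensen's inequality on $k+\frac12N_\omega\subseteq N_\omega$ bounds $D^\vartheta_\omega(k)$ by $2^r$ times the average of $D^\vartheta_\omega$ over $N_\omega$. Hence (20) holds for all our tests whenever

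$$c_\omega\in u_\omega+\tfrac14N_\omega\quad\text{for all }\omega. \tag{21}$$

*Step 2: Few centers suffice.* This is the step that uses law invariance, through the monotonicity of the weights. Fix a cost cube with center $\bar v$, and consider only its scenarios.

Each $\nu_\vartheta w^\vartheta$ is a finite sum of nonnegative steps of the form

$$a_i\,\mathbf 1\{\phi_i(u_\omega)+b_\omega>0\},\qquad\phi_i=f^\vartheta(\cdot,\bar v)-\tau_i,\quad|\tau_i|\lesssim1.$$

Pool the steps of all tests. Add one index $i=0$ with $\phi_0\equiv-2$ and $a_0=+\infty$. For $j\ge0$, define

$$T_j(u)=\max\Big\{\sum_i\lambda_i\phi_i(u)\ \Big|\ 0\le\lambda_i\le2^{-j}a_i,\ \sum_i\lambda_i=1\Big\}.$$

These functions are convex and 1-Lipschitz. They are nonincreasing in $j$, and $|T_j(0)|\lesssim1$.

Choose $j=j(\omega)$ with $2^{j-1}<1+W_\omega\le2^j$. Since $W_\omega\le1/\alpha$, we have $0\le j\lesssim\log(2/\alpha)$. The indices $i$ with $\phi_i(u_\omega)>-b_\omega$ carry the largest values at $u_\omega$, and their coefficients $a_i$ sum to $W_\omega\le2^j$. Some maximizer at $u_\omega$ therefore has $\lambda_i=2^{-j}a_i$ for all these indices. Using the same $\lambda$ at $u_\omega\pm h$ gives

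$$D_{T_j}(u_\omega,h)\ \ge\ \sum_i\lambda_iD_{\phi_i}(u_\omega,h)\ \ge\ 2^{-j}\sum_\vartheta\nu_\vartheta w^\vartheta_\omega D^\vartheta_\omega(h).$$

Set $F_j=2T_j+\|\cdot\|_\infty$. By this inequality and (8), the sets $M_\omega$ of Lemma 4.4 satisfy $M_\omega\subseteq N_\omega$. That lemma supplies at most $K_0$ centers satisfying (21) in this cost cube. The claim is proved.

*Step 3: The oracle.* Solve at each point $(c_\omega,v)$, where $v$ is a vertex of the cost cube of $\omega$. There are $\lesssim t^{-s}K_0$ distinct such points.

Let $\ell$ be the affine function obtained at $(c_\omega,v)$, and put $h=c_\omega-u_\omega$. We have $\ell(u_\omega)=2\ell(c_\omega)-\ell(u_\omega+2h)$, so

$$f(u_\omega,v)-\ell(u_\omega)\le f(u_\omega,v)-2f(c_\omega,v)+f(u_\omega+2h,v)\le D_{f(\cdot,v)}(u_\omega,2h).$$

For the last inequality, subtract from $f(\cdot,v)$ a tangent at $u_\omega$. Replacing $v$ by $\bar v_\omega$ changes each function value by at most $Ct$. Mixing the vertices with barycenter $v_\omega$ therefore gives

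$$f_\omega(u_\omega)-\underline f(z_\omega)\le D_{f_\omega}(u_\omega,2h)+Ct. \tag{22}$$

Let $\rho\in\mathcal L_\alpha$ and $Z_\omega=b_\omega+f_\omega(u_\omega)$, so that $\rho(b+f)\le\rho(Z)+Ct$. For each $\sigma\in\Sigma$, the density $w$ in (5) makes $(f,w)$ a test. By (5), (20) and (22),

$$\int_0^1\sigma F_Z^{-1}=\mathbb E[wZ]\le\mathbb E[w(b+\underline f)]+Ct\le\rho(b+\underline f)+Ct.$$

Taking the supremum over $\sigma$ and a suitable $t\asymp\epsilon$ proves (c). □

## 5. Consequences for Collinearity Clustering

Consider fixed costs, so that $s=0$. Suppose that the vectors $\eta_\omega=\eta(x,\omega)$ are nonzero and bounded, and that the optimal dual solutions used are bounded. The collinearity rule assigns each scenario to a center within an angle $\theta$, and keeps the centers at least $\theta$ apart. By [A], the vectors $\eta_\omega$ span a space of dimension at most $d+1$. The rule therefore forms $O(\theta^{-d})$ clusters.

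Let $\pi$ be optimal at $\eta_\omega$, and let $\hat\pi$ be optimal at its center $\hat\eta$. Since $(\pi-\hat\pi)^\top\hat\eta\le0$, the error at $\omega$ is

$$(\pi-\hat\pi)^\top\eta_\omega\le\|\eta_\omega\|\,(\pi-\hat\pi)^\top\Big(\frac{\eta_\omega}{\|\eta_\omega\|}-\frac{\hat\eta}{\|\hat\eta\|}\Big)\le\|\eta_\omega\|\,\|\pi-\hat\pi\|\,\theta.$$

Thus $O(\epsilon^{-d})$ solves suffice for every coherent risk measure.

The hard programs for Theorem 3.1(b) meet these boundedness conditions and have $b=0$. For unrestricted coherent risk measures, the exponent $d$ therefore cannot be lowered within one batch, whether by other clusters, other centers or other uses of the dual solutions.

For law-invariant measures, the guarantee can be improved by changing only the clustering. When $s=0$, the proof of Theorem 4.1(c) uses just the dual solution at $c_\omega$ for scenario $\omega$. It thus yields a partition with one dual vector per cluster, although the centers need not be scenarios. For mean-upper semideviation and for CVaR at a fixed level, the two measures tested by Moazeni and Collado (2021), this partition has $O(\epsilon^{-d/2})$ clusters.

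In their contingency model, the reserve allocation $x$ changes only $\eta_0$. Whenever this is so and [B] holds for all $x\in\mathcal X$, one partition serves every iteration of the bundle method.

## 6. Conclusion

For a fixed number of random parameters, this paper determines the worst-case cost of deterministic one-batch oracles up to logarithmic factors. General coherent risk measures multiply the number of solves by about $\alpha^{-1/2}$, until a full grid becomes optimal. With fixed costs, law invariance reduces this factor to $\min\{\log(2/\alpha),1/\epsilon\}^{1/2}$, and this order is exact. With random costs, conditional value-at-risk already incurs the factor $\alpha^{-1/2}$ for $\alpha\ge\epsilon^s$.

The results count second-stage solves, and their constants grow with $d$. The centers in Theorem 4.1(c) come from a fixed-point argument, and we give no efficient way to compute them. The lower bounds use general recourse matrices and concern a single oracle call. They do not cover adaptive oracles, randomized oracles that may fail, or methods that exploit a known network structure. Computing the centers efficiently and closing the logarithmic gaps in Table 1 remain open.
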